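# MINIMAX ESTIMATION OF SHARP CHANGE POINTS IN AN EQUALLY ROUGH BACKGROUND: AN ARCSINE LAW AND EXACT ERROR TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cusp of order $\alpha\ge0$ and unknown shape is added to a fractional Gaussian background of the same order. The sum is observed at the points $i/n$ with Gaussian errors. The cusp is specified by a lower bound $K$ on its two-sided differences and an upper bound on its local variation. We study the minimax law of the location error. Put $r_n=n^{-1/(1+2\alpha)}$ and $\kappa=K/K_c$, where $K_c$ is an explicit critical size. For $\kappa=1$, the minimax probability of an error larger than $r_n^u$, $0<u<1$, tends to $(2/\pi)\arcsin\sqrt u$. Thus the cusp can be located consistently, but there is no minimax rate. We also obtain the limit throughout the critical window. For fixed $\kappa>1$, we find the minimax probability of an error larger than $ur_n$ up to constant factors, uniformly for $2\le u\le c/r_n$. It contains a logarithmic factor which, for $\kappa<2$, comes from Bramson's correction. The exact order of every $L^p$ risk follows. For $\kappa<1$ there is no consistent estimator. The upper bounds are attained by a weighted median which uses $\alpha$, $K$ and the scale of the background.

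*Key words and phrases.* Arcsine law, change point, cusp, fractional Brownian motion, log-correlated field, minimax estimation.

## 1. Introduction

The estimation of a point where a regression function loses regularity has a long history; see Korostelev (1987), Müller (1992) and Wang (1995). Raimondo (1998) treated cusps of every order $\alpha$ together. He described a cusp by a lower bound on the differences of the signal across it, gave the rest of the signal a smoothness $s>\alpha$, and proposed the rate
$$r_n=n^{-1/(1+2\alpha)}.$$
Goldenshluger, Tsybakov and Zeevi (2006) and Cheng and Raimondo (2008) showed how further smoothness improves the location of jumps in derivatives. Wishart (2011) considered fractional noise, and Dachian et al. (2018) survey cusps of known shape. In these works the singularity is rougher than the signal around it.

Raimondo illustrates his test function on an integrated Brownian path, and notes in his Remark 2.9 that under Gaussian errors the gap $s-\alpha$ does not enter his rate. This suggests a question. *How accurately can a cusp be located when the gap is closed, so that the cusp lies on a Brownian-type path of exactly its own order?*

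In this situation no single scale reveals the cusp, and each scale supplies the same amount of evidence. One expects a critical size $K_c$. Indeed, Davis and Monroe (1984) proved that Brownian motion plus $\varepsilon\sqrt{(t-U)_+}$, with $U$ uniform, has a law which is absolutely continuous with respect to Wiener measure for $\varepsilon<2$ and singular for $\varepsilon>\sqrt8$. The mechanism is the degeneration of the multiplicative chaos of Kahane (1985). Similar thresholds for paths planted in trees are studied by Arias-Castro et al. (2008), Berger and Peres (2013) and Kim and Lamacraft (2024).

Our subject is the size of the error at and above the threshold. For the Gaussian model of Section 2 we prove two things.

(a) At the critical size, the accuracy that the data allow is random on the logarithmic scale. The optimal error behaves like $r_n^{\tau}$, where $\tau$ has the arcsine law. In the critical window, $\tau$ is the location of the maximum of a Brownian motion with drift.

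(b) Above the critical size, $r_n$ is the minimax rate in probability, but the error has a power tail. We determine the minimax tail up to constants, including its logarithmic factor. As a consequence, $r_n$ is the rate in mean square only when $K>\sqrt6\,K_c$.

We know of no earlier result of either kind, even for a cusp of known shape on a Brownian path.

The power in (b) is the classical reliability function of orthogonal signals in white noise [Gallager (1968), Section 8.2]. The logarithmic factor involves the correction of Bramson (1978). Physical predictions for the Gibbs measure of a log-correlated potential near a logarithmic singularity are reviewed by Cao (2017). Our proofs use Kahane's interpolation, the spine idea of Lyons, Pemantle and Peres (1995), and two tail estimates, due to Madaule (2017) and to Ding, Roy and Zeitouni (2017).

*Summary.* Section 2 states the problem and the results. Section 3 builds a test function by integrating two-sided differences over all scales. Section 4 gives the estimator and the lower bounds. Section 5 contains examples, and the proofs are in the Appendix.

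## 2. The sharp change point problem in a rough background

Let $\alpha\ge0$, $N=\lfloor\alpha\rfloor$ and $H=\alpha-N$. Fix $0<a<b<1$ and $0<h_0\le\min(a,1-b)/4$.

**Definition 2.1.** The class $\mathcal F=\mathcal F_\alpha(K,L)$ consists of the $N$-fold primitives $f$ of right-continuous functions $F=f^{(N)}$ on $[0,1]$ for which there is a point $\theta=\theta(f)\in[a,b]$ such that:

(i) $|F(\theta+h)-F(\theta-h)|\ge K(2h)^H$ for $0<h\le h_0$;

(ii) the variation of $F$ on every interval $J$ is at most $L|J|\,(|J|+\operatorname{dist}(\theta,J))^{H-1}$.

Condition (i) is Raimondo's, with a uniform range for $h$. For $H>0$, condition (ii) amounts to $|F'(x)|\le C|x-\theta|^{H-1}$. We always assume $L\ge L_0K$, where $L_0=L_0(\alpha,h_0)$ is large enough for $\mathcal F$ to contain the signals of Section 4.2.

**Definition 2.2.** Let $\sigma>0$ and let $W$ be a Hermitian complex white noise. The *background of order* $\alpha$ is
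$$B(y)=\frac{\sigma}{\sqrt{2\pi}}\int_{|\omega|\le\Omega}\Big(e^{\mathrm i\omega y}-\mathbf 1\{|\omega|\le\omega_0\}\sum_{j=0}^N\frac{(\mathrm i\omega y)^j}{j!}\Big)\frac{W(d\omega)}{|\omega|^{1/2+\alpha}}.\tag{1}$$
Here $\omega_0=\infty$ if $H>0$ and $\omega_0=1$ if $H=0$. Also $\Omega=\infty$ if $\alpha>0$ and $\Omega=\pi n$ if $\alpha=0$.

For $H>0$, $B^{(N)}$ is a fractional Brownian motion of index $H$. It is standard Brownian motion when $H=1/2$ and $\sigma=1$. For $H=0$, $B^{(N)}$ is $1/f$ noise.

**Definition 2.3.** We observe
$$Y_i=f(i/n)+B(i/n)+\mathcal E_i,\qquad i=1,\dots,n,$$
where $f\in\mathcal F$ and the $\mathcal E_i$ are independent standard normal variables, independent of $B$. The *minimax error probability* is
$$\mathcal R_n(\rho)=\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathbb P_f(|\hat\theta-\theta|>\rho).$$

Put
$$A_H=2^H\Gamma(1+H)\cos\frac{\pi H}2,\qquad K_c=\frac{\sigma\sqrt{2\pi}}{A_H},\qquad\kappa=\frac K{K_c}.$$
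Let $\beta$ be a standard Brownian motion, and let $\tau_\lambda$ be the almost surely unique maximizer of $\beta(v)+\lambda v$ on $[0,1]$.

**Theorem 2.4.** *Let $L$ be fixed and let $K=K_n$ satisfy $(\kappa-1)\sqrt{2\log(1/r_n)}\to\lambda\in\mathbb R$. Then, for $0<u<1$,*
$$\mathcal R_n(r_n^u)\to\mathbb P(\tau_\lambda\le u).$$
*In particular, if $K=K_c$, then $\mathcal R_n(r_n^u)\to(2/\pi)\arcsin\sqrt u$.*

For $\kappa>1$ and $u\ge2$, define $\Pi_\kappa(u)=u^{-p_\kappa}(\log u)^{-q_\kappa}$, where
$$(p_\kappa,q_\kappa)=\begin{cases}((\kappa-1)^2,\ 3\kappa/2),&1<\kappa<2,\\ (1,\ 3/2),&\kappa=2,\\ (\kappa^2/2-1,\ 1/2),&\kappa>2.\end{cases}$$

**Theorem 2.5.** *Let $K$ and $L$ be fixed.*

(i) *If $\kappa>1$, there are $c,C>0$ such that, for all large $n$ and all $2\le u\le c/r_n$,*
$$c\,\Pi_\kappa(u)\le\mathcal R_n(ur_n)\le C\,\Pi_\kappa(u).$$

(ii) *If $\kappa<1$, then $\mathcal R_n(\rho_n)\to1$ for every sequence $\rho_n\to0$.*

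**Corollary 2.6.** *For fixed $\kappa>1$ and $p>0$,*
$$\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathbb E_f|\hat\theta-\theta|^p\asymp\begin{cases}r_n^p,&p<p_\kappa,\text{ or }p=p_\kappa\text{ and }\kappa\le2,\\ r_n^p\sqrt{\log n},&p=p_\kappa\text{ and }\kappa>2,\\ r_n^{p_\kappa}(\log n)^{-q_\kappa},&p>p_\kappa.\end{cases}$$

**Remark 2.7** (No minimax rate). In Raimondo's terminology, $\rho_n$ is a lower rate if $\liminf_n\mathcal R_n(C\rho_n)>0$ for some $C$. An upper rate must satisfy $\lim_{C\to\infty}\limsup_n\mathcal R_n(C\rho_n)=0$. Let $K=K_c$. By Theorem 2.4, a lower rate has $\liminf\log(1/\rho_n)/\log n>0$, while an upper rate has $\limsup\log(1/\rho_n)/\log n\le0$. No sequence is both, although $\mathcal R_n(\rho)\to0$ for each fixed $\rho>0$.

Below, $n$ is large. The constants $c$, $C$ and $O(1)$ may depend on the fixed parameters, but not on $n$, $f$, positions or scales. They are uniform for $\kappa$ near $1$ wherever they are used for Theorem 2.4.

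## 3. Testing local regularity across scales

Fix a smooth even function $\chi$, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\chi(0)=1$. Put $c_\chi=-\int_0^1\chi'(w)w^H\,dw$. A smoothed form of Raimondo's two-sided difference is
$$D(x,h)=h^{-H}\int\chi\Big(\frac{y-x}h\Big)dF(y)=-h^{-H}\int_0^1\chi'(w)\{F(x+hw)-F(x-hw)\}\,dw.\tag{2}$$
Let $\Delta$ be the forward difference in $i$, and let $y_i=(i+(N+1)/2)/n$. The sample version of (2) is
$$D_n(x,h)=h^{-H}n^N\sum_i\chi\Big(\frac{y_i-x}h\Big)\Delta^{N+1}Y_i .$$
Put $t=\lfloor\log(1/r_n)\rfloor$ and $\delta=\lceil nr_n\rceil/n$, so that $\delta\asymp e^{-t}$. For $x\in[a-2h_0,b+2h_0]$ and $k=0,\dots,t$, define
$$X_k(x)=\frac{2^{1-H}}{c_\chi K_c}\int_{h_0e^{-k}}^{h_0}D_n(x,h)\,\frac{dh}h,\qquad X=X_t.\tag{3}$$

The two-sided differences of $F$ enter (3) with positive weights. This is why the inequality in Definition 2.1(i) is all that we need to know about the size of the cusp.

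The upper and lower bounds will rest on the same structure. Write $\ell(x,y)=\min\{t,\log(1/|x-y|)\}$.

**Definition 3.1.** Let $I\subset[0,1]$ be an interval, $G=I\cap\delta\mathbb Z$ with $\delta\asymp e^{-t}$, and $\theta\in G$. A Gaussian field $X$ on $G$ is a *cusp field of strength $\kappa$ at $\theta$* if the following hold.

(a) There is a centred Gaussian family $\xi_k(x)$, $k=0,\dots,t$, stationary in $x$, with $\xi:=\xi_t=X-\mathbb EX$ and
$$\operatorname{Cov}(\xi_k(x),\xi_l(y))=2\min\{k,l,\ell(x,y)\}+O(1).$$

(b) $\mathbb EX(x)=\mu(\ell(x,\theta))+O(1)$, where $\mu(0)=0$, $\mu$ has a bounded Lipschitz constant, and $\mu(s)-2\kappa s$ is nondecreasing.

The field is *exact* if $\mu(s)=2\kappa s$.

**Proposition 3.2.** *Let $f\in\mathcal F$, and let $\theta_0$ be a point of $[a,b]\cap\delta\mathbb Z$ nearest to $\theta(f)$. Then $X$ or $-X$ is a cusp field of strength $\kappa$ at $\theta_0$ on $I=[a-2h_0,b+2h_0]$. One may take $\xi_k=\pm(X_k-\mathbb EX_k)$.*

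## 4. Background effect

For a cusp field, define
$$Z(A)=e^{-(1+\kappa^2)t}\sum_{x\in A}e^{\kappa X(x)},\qquad V_k=\kappa\xi_k(\theta)+\kappa\mu(k)-(1+\kappa^2)k.$$
Define also the shells and balls
$$S_k=\{x\in G:\lfloor\ell(x,\theta)\rfloor=k\},\qquad U_k=\{x\in G:|x-\theta|\le e^{-k}\}.$$
For an exact field, $V_k$ equals
$$V_k^0=\kappa\xi_k(\theta)+(\kappa^2-1)k.$$
In general, $V_k-V_k^0$ is nondecreasing in $k$.

The next result says that the mass at distance $e^{-k}$ from the cusp is governed by $e^{V_k}$. When $\kappa=1$, $V^0$ is close to a driftless random walk, and the position of its maximum produces the arcsine law.

**Proposition 4.1.** *For a cusp field and $0\le k\le t$, the following hold.*

(i) $\mathbb E[Z(S_k)e^{-V_k}]\le C$.

(ii) $\mathbb E[e^{V_k}/Z(U_k)]\le C$, *provided that $[\theta-e^{-k},\theta+e^{-k}]\subset I$.*

(iii) *Suppose that the field is exact. If $\kappa<1$, then $\mathbb EZ(U_k)^\varepsilon\le Ce^{-ck}$ for some $\varepsilon>0$. If $\kappa>1$, then $\mathbb E(\sum_{x\in G}e^{\kappa X(x)-\kappa X(\theta)})^\varepsilon\le C$ for some $\varepsilon>0$.*

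(iv) *If $(\kappa-1)\sqrt{2t}\to\lambda$, then $V^0_{\lfloor vt\rfloor}/\sqrt{2t}$ converges in law to $\beta(v)+\lambda v$, in the uniform topology on $[0,1]$.*

The tails are governed by a competition between two blocks of the grid. For a centred Gaussian field $\xi$, write
$$\Lambda(x)=\exp\{\kappa\xi(x)-\tfrac12\kappa^2\operatorname{Var}\xi(x)\},\qquad\Lambda(A)=\sum_{x\in A}\Lambda(x).$$

**Proposition 4.2.** *Let $\kappa>1$, and let $M\ge M_0$ be a power of $2$, with $M_0$ a large constant. Let $A$ and $A'$ be subsets of two disjoint copies of $\{0,\dots,M-1\}$. Suppose that, for some real $s$, the covariance of $\xi$ equals*
$$s+2\log\frac{M}{|x-y|\vee1}+O(1)$$
*within $A$ and within $A'$, and is at most $s+O(1)$ between them. Then*
$$\mathbb E\min\{\Lambda(A),\Lambda(A')\}\le CM\,\Pi_\kappa(M).$$
*If $A$ and $A'$ are the full copies and the covariance between them equals $s+O(1)$, the expectation is also at least $cM\,\Pi_\kappa(M)$. The constants do not depend on $s$.*

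### 4.1. Upper bound and estimator

Take $G=[a-h_0,b+h_0]\cap\delta\mathbb Z$. Let $\nu$ be the probability on $G$ with weights proportional to $\cosh(\kappa X(x))$, where $X$ is given by (3). Our estimator $\theta_n^*$ is the smallest median of $\nu$. It does not depend on $L$, or on the level $\rho$ or power $p$ by which it is judged.

**Theorem 4.3.** (i) *Under the assumptions of Theorem 2.4,*
$$\limsup_n\sup_{f\in\mathcal F}\mathbb P_f(|\theta_n^*-\theta|>r_n^u)\le\mathbb P(\tau_\lambda\le u).$$
(ii) *For fixed $\kappa>1$ and all $u\ge2$, $\sup_{f\in\mathcal F}\mathbb P_f(|\theta_n^*-\theta|>ur_n)\le C\Pi_\kappa(u)$.*

### 4.2. Lower bound

Let $\Phi$ be $K$ times a fixed compactly supported function, smooth away from $0$, such that
$$\Phi(y)=\frac{K2^{H-1}}{(H+1)\cdots(H+N)}\,y^N|y|^H\operatorname{sgn}y,\qquad|y|\le h_0.$$
Here $\operatorname{sgn}0=1$. For any polynomial $P$ of degree at most $N$ and any $x\in[a,b]$, the function $\Phi(\cdot-x)-P$ belongs to $\mathcal F$. It satisfies Definition 2.1(i) with equality.

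**Theorem 4.4.** *There are signals $f_x=\Phi(\cdot-x)-P_x$, $x\in G_0=[a,b]\cap\delta\mathbb Z$, with the following properties. Let $\theta$ be uniform on $G_0$, let $f=f_\theta$, and let $\hat\theta$ be any estimator.*

(i) *Under the assumptions of Theorem 2.4, $\liminf_n\mathbb P(|\hat\theta-\theta|>r_n^u)\ge\mathbb P(\tau_\lambda\le u)$.*

(ii) *For fixed $\kappa>1$ and $2\le u\le c/r_n$, $\mathbb P(|\hat\theta-\theta|>ur_n)\ge c\Pi_\kappa(u)$.*

(iii) *For fixed $\kappa<1$ and $\rho_n\to0$, $\mathbb P(|\hat\theta-\theta|>\rho_n)\to1$.*

Theorems 2.4 and 2.5 follow from Theorems 4.3 and 4.4, together with Lévy's arcsine law for $\tau_0$. The estimator and the prior do not depend on $u$, so we may integrate the tail bounds. This shows that the risk in Corollary 2.6 has order $r_n^p\int_2^{1/r_n}u^{p-1}\Pi_\kappa(u)\,du$, which gives the three cases.

## 5. Examples

Take a square-root cusp on a standard Brownian path, so that $\alpha=1/2$, $K_c=\sqrt8$ and $r_n=n^{-1/2}$. If $K=K_c$, the best guaranteed probabilities of coming within $n^{-1/8}$, $n^{-1/4}$ and $n^{-3/8}$ of the cusp tend to $2/3$, $1/2$ and $1/3$, respectively. Above $K_c$, the minimax mean squared error has the following orders.

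| $K/K_c$ | $3/2$ | $2$ | $\sqrt6$ | $>\sqrt6$ |
|---|---|---|---|---|
| Risk | $n^{-1/8}(\log n)^{-9/4}$ | $n^{-1/2}(\log n)^{-3/2}$ | $n^{-1}(\log n)^{1/2}$ | $n^{-1}$ |

For integrated Brownian motion, the background of Raimondo's Figure 1, we have $\alpha=3/2$, $K_c=\sqrt8$ and $r_n=n^{-1/4}$. For a jump in $1/f$ noise, we have $\alpha=0$, $K_c=\sigma\sqrt{2\pi}$ and $r_n=1/n$.

## APPENDIX

We use repeatedly the Gaussian shift formula
$$\mathbb E[e^{\eta}g(\xi)]=\mathbb Ee^{\eta}\cdot\mathbb Eg(\xi+\operatorname{Cov}(\xi,\eta)),\tag{4}$$
valid for jointly Gaussian $(\eta,\xi)$. We also use the elementary estimate
$$\int_1^{e^k}\frac{\cos\omega d}{\omega}\,d\omega=\min\{k,\log(1/|d|)\}+O(1),\qquad|d|\le1.\tag{5}$$
Fourier transforms are $\hat g(\omega)=\int g(y)e^{-\mathrm i\omega y}dy$.

**Proof of Proposition 3.2.** *Deterministic contribution.* The function $F$ is continuous away from $\theta$. Hence the differences in Definition 2.1(i) have constant sign, which we may take to be positive. By (2), $D(\theta,h)\ge K2^Hc_\chi$. Set
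$$\mu(s)=\frac{2^{1-H}}{c_\chi K_c}\int_{h_0e^{-s}}^{h_0}D(\theta,h)\frac{dh}h.$$
Then $\mu'\ge2\kappa$.

Let $d=|x-\theta|$. Definition 2.1(ii) gives $|D(x,h)|\le C$, so $\mu$ is Lipschitz. It also gives
$$|D(x,h)|\le C(h/d)^{1-H}\quad(h\le d),\qquad|D(x,h)-D(\theta,h)|\le Cd/h\quad(h\ge d).$$

Next, $n^N\Delta^{N+1}f(i/n)=\int b_i\,dF$, where the B-splines $b_i$ are nonnegative, sum to one, and are supported within $C/n$ of $y_i$. Replacing $\chi((y-x)/h)$ by $\sum_i\chi((y_i-x)/h)b_i(y)$ changes it by $O(1/(nh))$ on an interval of length $O(h)$. Therefore
$$|\mathbb ED_n(x,h)-D(x,h)|\le C/(nh),\qquad h\ge h_0/n.$$
Integrating these bounds against $dh/h$ gives $\mathbb EX(x)=\mu(\ell(x,\theta))+O(1)$. Since $\ell(x,\theta)=\ell(x,\theta_0)+O(1)$, Definition 3.1(b) holds.

*Measurement errors.* By summation by parts, $D_n(x,h)$ gives weight $O(n^{-1}h^{-1-\alpha})$ to $O(nh)$ of the $\mathcal E_i$. Their contribution has standard deviation $O((nh^{1+2\alpha})^{-1/2})$. By Minkowski's inequality, their contribution to $X_k(x)$ has bounded variance. Since they are independent of $B$, they change covariances by $O(1)$.

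*Background.* The filter (3) annihilates polynomials of degree at most $N$ and commutes with shifts by $1/n$. This gives stationarity on $\delta\mathbb Z$.

For $|\omega|\le\pi n$, Poisson summation shows that $D_n(x,h)$, applied to the function $|\omega|^{-\alpha}e^{\mathrm i\omega y}$ of $y$, equals
$$(\mathrm i\operatorname{sgn}\omega)^{N+1}\Big(\frac{\sin(\omega/2n)}{\omega/2n}\Big)^{N+1}(h|\omega|)^{1-H}\big\{e^{\mathrm i\omega x}\hat\chi(h\omega)+O((nh)^{-2})\big\}.\tag{6}$$
Since $\hat\chi(v)=-2v^{-1}\int_0^1\chi'(w)\sin(vw)\,dw$, we have
$$\int_0^\infty v^{-H}\hat\chi(v)\,dv=2c_\chi\int_0^\infty\frac{\sin v}{v^{1+H}}\,dv=\frac{\pi2^Hc_\chi}{A_H}.$$
The constant in (3) was chosen so that, multiplied by this number and by $\sigma/\sqrt{2\pi}$, it gives $1$.

Integrate (6) against $dh/h$. The background part of $X_k(x)$ becomes
$$\int(\mathrm i\operatorname{sgn}\omega)^{N+1}Q_k(x,\omega)\,|\omega|^{-1/2}\,W(d\omega),$$
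where, with $\epsilon(v)=\min(|v|,1/|v|)^{1-H}$ and for $|\omega|\le\pi n$,
$$Q_k(x,\omega)=e^{\mathrm i\omega x}\mathbf 1\{1<|\omega|\le e^k\}+O\big(\epsilon(\omega)+\epsilon(e^{-k}\omega)+\epsilon(\omega/n)\big).$$

Frequencies $|\omega|>\pi n$ occur only when $\alpha>0$. The function $|\omega|^\alpha|Q_k|$ has period $2\pi n$, so at these frequencies $|Q_k|\le C(n/|\omega|)^\alpha$.

Thus $Q_k$ differs from its leading term by a function which is bounded in $L^\infty$ and in $L^1(d\omega/|\omega|)$. The covariance is therefore twice the integral (5), taken up to $e^{k\wedge l}$ with $d=x-y$, plus $O(1)$. $\square$

**Proof of Proposition 4.1.** (i) For $x\in S_k$, we have $\mathbb EX(x)=\mu(k)+O(1)$ and $\operatorname{Var}(\xi(x)-\xi_k(\theta))=2(t-k)+O(1)$. Hence
$$\mathbb E[Z(\{x\})e^{-V_k}]\le Ce^{-(t-k)}.$$
There are at most $Ce^{t-k}$ such points.

(ii) Write $\ell_y=\ell(y,\theta)$ and $\eta=\xi(\theta)-\xi_k(\theta)$. For $y\in U_k$,
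$$\mathbb EX(y)\ge\mu(k)+2\kappa(\ell_y-k)-C,\qquad\operatorname{Cov}(\eta,\xi(y))=2(\ell_y-k)+O(1).$$
Also $\operatorname{Var}\eta=2(t-k)+O(1)$. Applying (4) to the factor $e^{-\kappa\eta}$, we obtain
$$\mathbb E\frac{e^{V_k}}{Z(U_k)}\le Ce^{(1+\kappa^2)(t-k)}\,\mathbb E\frac{e^{-\kappa\eta}e^{\kappa\xi(\theta)}}{\sum_{y\in U_k}e^{\kappa\xi(y)+2\kappa^2(\ell_y-k)}}\le Ce^{t-k}\,\mathbb E\frac{e^{\kappa\xi(\theta)}}{\sum_{y\in U_k}e^{\kappa\xi(y)}}.$$

Let $M=\lfloor e^{-k}/\delta\rfloor+1$. For $0\le j<M$, the ball $U_k$ contains
$$A_j=\{\theta+(i-j)\delta:0\le i<M\}.\tag{7}$$
By stationarity, the last expectation is at most $\mathbb E[e^{\kappa\xi(\theta+j\delta)}/\sum_{y\in A_0}e^{\kappa\xi(y)}]$. These $M$ bounds add up to $1$. The expectation is thus at most $1/M\le Ce^{k-t}$.

(iii) For $\varepsilon\le1/2$ and any random variable $T$, part (i) and the Cauchy–Schwarz inequality give
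$$\mathbb E(Z(S_k)e^{-T})^\varepsilon\le C\,(\mathbb Ee^{2\varepsilon(V_k-T)})^{1/2}.$$
Take $\varepsilon$ small. If $\kappa<1$ and $T=0$, the right side is at most $Ce^{-ck}$. If $\kappa>1$ and $T=V_t$, it is at most $Ce^{-c(t-k)}$. Sum over shells, using the subadditivity of $z^\varepsilon$ and the identity $V_t=\kappa X(\theta)-(1+\kappa^2)t+O(1)$.

(iv) The covariances converge by Definition 3.1(a), and $(\kappa^2-1)t/\sqrt{2t}\to\lambda$. For integers $k,l$ we have $\operatorname{Var}(\xi_k(\theta)-\xi_l(\theta))\le C|k-l|$. Kolmogorov's criterion then gives tightness of the linear interpolants. $\square$

**Proof of Proposition 4.2.** Write $M=2^j$ and $m=\log M$.

*Step 1 (Comparison).* The function $\phi(z,z')=zz'/(z+z')$ lies between $\frac12\min(z,z')$ and $\min(z,z')$. It satisfies
$$-z^2\phi_{zz}=-z'^2\phi_{z'z'}=zz'\phi_{zz'}=\frac{2z^2z'^2}{(z+z')^3}\le\frac\phi2.\tag{8}$$
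Let $\xi^*$ be an independent centred Gaussian field on $A\cup A'$. Suppose that the difference $E_{xy}$ between the covariances of $\xi$ and $\xi^*$ is at least $s-C$ within each block and at most $s+C$ between the blocks.

Form $\Lambda$ from $\sqrt v\,\xi+\sqrt{1-v}\,\xi^*$. Gaussian integration by parts, as in Kahane (1985), gives
$$\frac d{dv}\mathbb E\phi(\Lambda(A),\Lambda(A'))=\frac{\kappa^2}2\sum_{x,y}E_{xy}\,\mathbb E[\phi_{[x][y]}\Lambda(x)\Lambda(y)].$$
Here $[x]$ denotes the variable $z$ or $z'$, according to the block of $x$. By (8), the terms in $s$ cancel, and the derivative is at most $\kappa^2C\,\mathbb E\phi$. Hence
$$\mathbb E\min\{\Lambda(A),\Lambda(A')\}\le2e^{\kappa^2C}\,\mathbb E\min\{\Lambda^*(A),\Lambda^*(A')\}.\tag{9}$$

*Step 2 (Upper bound).* Let $R$ be a branching random walk on the binary tree, started at $0$, with independent $\mathcal N(-2\log2,\,2\log2)$ steps. Identify the vertices of generation $j$ with $0,\dots,M-1$ in their natural order. Their covariance is at most $2\log(M/(|x-y|\vee1))$.

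We may therefore use two independent copies of $R+2m$ as $\xi^*$ in (9). Put $\Sigma_j=\sum_{|v|=j}e^{\kappa R(v)}$, and use primes for the second copy. It suffices to prove
$$\mathbb E\min(\Sigma_j,\Sigma_j')\le Ce^{(\kappa-1)^2m}\,\Pi_\kappa(M).\tag{10}$$

The walk satisfies $\mathbb E\sum_{|v|=1}e^{R(v)}=1$ and $\mathbb E\sum_{|v|=1}R(v)e^{R(v)}=0$, and all the exponential moments of its steps are finite. For such a walk and $\kappa>1$, Madaule (2017, Proposition 2.1) proves that
$$\mathbb P(j^{3\kappa/2}\Sigma_j\ge e^{\kappa x})\le C(1+x)e^{-x},\qquad j>1,\ x\ge1.$$
Consequently
$$\mathbb E\Sigma_j^q\le C(1+j)^{-3\kappa q/2},\qquad0<q<1/\kappa.\tag{11}$$

*The case $\kappa<2$.* The left side of (10) is at most $(\mathbb E\Sigma_j^{1/2})^2$. Apply (11).

*The case $\kappa>2$.* For nonnegative terms,
$$\min\Big(\sum_ia_i,\sum_lb_l\Big)\le\sum_{i,l}\min(a_i,b_l).\tag{12}$$
Take one leaf from each tree, with positions $R$ and $R'$. The variables $R+R'$ and $R-R'$ are independent, each with variance $4m$. So the left side of (10) is at most
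$$M^2\,\mathbb Ee^{\kappa(R+R')/2}\,\mathbb Ee^{-\kappa|R-R'|/2}\le Ce^{(2-2\kappa+\kappa^2/2)m}m^{-1/2},$$
which is (10).

*The case $\kappa=2$.* Let $\Sigma_k^-$ be the part of $\Sigma_k$ coming from paths that never exceed $0$. The many-to-one formula reads
$$\mathbb E\sum_{|v|=k}g(\text{path of }v)=\mathbb E[e^{-s_k}g(s_0,\dots,s_k)],$$
where $(s_k)$ is a centred Gaussian random walk. It gives $\mathbb E\Sigma_k^-\le1$. Hölder's inequality, together with (11) for $q=4/9$, now gives
$$\mathbb E(\Sigma_k^-)^{1/2}\le\big(\mathbb E\Sigma_k^{4/9}\big)^{9/10}(\mathbb E\Sigma_k^-)^{1/10}\le C(1+k)^{-6/5}.\tag{13}$$

Group the leaves according to the ancestor $v$ at which their path is highest. Such a $v$ is a record of its own path. Its group contributes $e^{2R(v)}$ times a copy of $\Sigma^-_{j-|v|}$, independent of the first $|v|$ generations.

Let $\mathcal A_k=\{s_k=\max_{i\le k}s_i\}$. Apply (12) to the groups, and then the many-to-one formula in each tree. We get
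$$\mathbb E\min(\Sigma_j,\Sigma_j')\le\sum_{k,l=0}^j\mathbb E\Big[(\Sigma_{j-k}^-\Sigma_{j-l}'^-)^{1/2}\,e^{-|s_k-s_l'+z_{kl}|};\ \mathcal A_k\cap\mathcal A_l'\Big].$$
Here $z_{kl}=\frac12\log(\Sigma^-_{j-k}/\Sigma'^-_{j-l})$, the four ingredients $s$, $s'$, $\Sigma^-$, $\Sigma'^-$ are independent, and the integrand is zero when either sum vanishes.

After time reversal, $\mathcal A_k$ is the event that the walk stays nonnegative. It has probability at most $C(1+k)^{-1/2}$. Keep this constraint for the first $\lfloor k/2\rfloor$ steps only, and bound the Gaussian density of the remaining increment. This gives
$$\sup_z\mathbb E[e^{-|s_k+z|};\mathcal A_k]\le C(1+k)^{-1}.$$
Use this for the longer of the two walks. Given the two sums, the exponential factor then has expectation at most $C(1+k)^{-3/4}(1+l)^{-3/4}$ on $\mathcal A_k\cap\mathcal A'_l$. By (13),
$$\mathbb E\min(\Sigma_j,\Sigma_j')\le C\Big(\sum_{k=0}^j(1+k)^{-3/4}(1+j-k)^{-6/5}\Big)^2\le Cj^{-3/2}.$$
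This completes the proof of (10).

*Step 3 (Lower bound).* Let $\zeta_k(x)$, for $x\in\{0,1/M,\dots,(M-1)/M\}$ and $k\le\lfloor m\rfloor$, be centred Gaussian with covariance
$$2\int_1^{e^{k\wedge l}}\cos(\omega(x-y))\,\frac{d\omega}\omega.$$
Put $\zeta=\zeta_{\lfloor m\rfloor}$ and $\bar\zeta=\max\zeta$.

By (5), we may apply (9) in the reverse direction and replace $\xi$ by two independent copies of $\zeta$. For independent copies, the expected minimum equals $\int_0^\infty\mathbb P(\Lambda(A)>z)^2dz$. It is therefore enough to show that
$$\mathcal J:=e^{-\kappa^2m}\sum_{i\in\mathbb Z}e^{\kappa i}\,\mathbb P(\bar\zeta\ge i)^2\ge cM\,\Pi_\kappa(M).$$

*The case $\kappa\le2$.* We use Ding, Roy and Zeitouni (2017, Lemma 2.2) in dimension one, with the field multiplied by $\sqrt2$. It states that a centred Gaussian field on $M$ consecutive integers, with covariance $2\log(M/(|x-y|\vee1))+O(1)$, satisfies
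$$\mathbb P\big(\bar\zeta>2m-\tfrac32\log m+y\big)\ge cye^{-y},\qquad2\le y\le\sqrt m.$$
Hence
$$\mathcal J\ge c\,e^{(2\kappa-\kappa^2)m}m^{-3\kappa/2}\sum_{3\le y\le\sqrt m-1}y^2e^{(\kappa-2)y}.$$
The last sum is at least $c$ if $\kappa<2$, and at least $cm^{3/2}$ if $\kappa=2$. This is the required bound.

*The case $\kappa>2$.* Put $\gamma=\kappa/2>1$. Let $\mathbb P_x$ have density proportional to $e^{\gamma\zeta(x)}$. By (4), under $\mathbb P_x$ the field $\zeta$ is an exact cusp field of strength $\gamma$ at $x$, with $t=\lfloor m\rfloor$ and $\delta=1/M$.

By Proposition 4.1(iii) and Chebyshev's inequality, there is a constant $C_1$ such that the event
$$\mathcal G_x=\Big\{\sum_ye^{\gamma\zeta(y)}\le C_1e^{\gamma\zeta(x)},\ \ |\zeta(x)-2\gamma m|\le C_1\sqrt m\Big\}$$
has $\mathbb P_x$-probability at least $1/2$. Put
$$w_i=M^{-1}\sum_x\mathbb P_x(\mathcal G_x,\ \lfloor\zeta(x)\rfloor=i).$$
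At most $C_1$ of the events $\mathcal G_x$ occur together. Therefore
$$\mathbb P(\bar\zeta\ge i)\ge C_1^{-1}\sum_x\mathbb P(\mathcal G_x,\ \lfloor\zeta(x)\rfloor=i)\ge cMe^{-\gamma i+\gamma^2m}w_i.$$
The $w_i$ add up to at least $1/2$, and only $O(\sqrt m)$ of them are nonzero. By the Cauchy–Schwarz inequality, $\sum w_i^2\ge cm^{-1/2}$. Thus $\mathcal J\ge cM^2e^{-\kappa^2m/2}m^{-1/2}=cM\Pi_\kappa(M)$. $\square$

**Proof of Theorem 4.3.** The weights of $\nu$ are even in $X$, so we may assume that $X$ is a cusp field. We write $\theta$ for the grid point $\theta_0$, which lies within $2r_n$ of the true cusp. Let $Z^-$ be defined as $Z(G)$, with $-X$ in place of $X$. If $\theta_n^*$ lies outside an interval, then that interval has $\nu$-mass at most $1/2$.

(i) Let $s=\lceil\log(2/r_n^u)\rceil=ut+O(1)$. An error larger than $r_n^u$ implies
$$Z(U_s)\le\sum_{k<s}Z(S_k)+Z^-.\tag{14}$$
Since $\mathbb EX\ge-C$, we have $\mathbb EZ^-\le C$. Apply Markov's inequality and Proposition 4.1(i), (ii). With probability $1-O(1/t)$,
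$$Z^-\le t^2,\qquad Z(S_k)\le t^2e^{V_k}\ \ (k<s),\qquad Z(U_k)\ge t^{-2}e^{V_k}\ \ (k\ge s).$$
Here $V_0=0$, so on this event (14) implies
$$\max_{k\ge s}V_k\le\max_{k<s}V_k+6\log t.$$
Because $V-V^0$ is nondecreasing, the same inequality holds for $V^0$. The law of $V^0$ does not depend on $f$. By Proposition 4.1(iv), the probability of this last event tends to $\mathbb P(\tau_\lambda\le u)$.

(ii) We may assume that $u$ exceeds a large constant and that $u\le1/r_n$. By Markov's inequality, the error probability is at most
$$2\sum_{k:\,e^{-k}\ge ur_n/2}\mathbb E\frac{Z(S_k)}{Z(G)}+2\,\mathbb E\frac{Z^-}{Z^-+Z(G)}.\tag{15}$$

Fix $k$ in the sum. Let $M$ be the largest power of $2$ with $M\delta\le h_0e^{-k}$, so that $M\asymp e^{t-k}$. Define $A_j$, $0\le j<M$, by (7). These blocks lie in $G$, and they are closer to $\theta$ than $S_k$ is, because $h_0<1/8$.

For $x\in S_k$ and $y\in A_j$, Definition 3.1 gives
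$$\mathbb EX(x)-\mathbb EX(y)\le\kappa\operatorname{Cov}(\xi(x)-\xi(y),\xi(\theta))+C.\tag{16}$$
At the cost of a constant factor, we may thus replace the mean of $X$ by $\kappa\operatorname{Cov}(\xi(\cdot),\xi(\theta))$. By (4),
$$\mathbb E\frac{Z(S_k)}{Z(G)}\le\mathbb E\frac{Z(S_k)}{Z(S_k)+Z(A_j)}\le C\,\mathbb E\frac{\Lambda(\theta)\Lambda(S_k)}{\Lambda(S_k)+\Lambda(A_j)}.$$

Translate by $j\delta$, and enlarge $S_k+j\delta$ to $\bar S=\bigcup_{i<M}(S_k+i\delta)$. All these points lie in the interval of Proposition 3.2. Averaging over $j$ gives
$$\mathbb E\frac{Z(S_k)}{Z(G)}\le\frac CM\,\mathbb E\frac{\Lambda(A_0)\Lambda(\bar S)}{\Lambda(A_0)+\Lambda(\bar S)}\le\frac CM\,\mathbb E\min\{\Lambda(A_0),\Lambda(\bar S)\}.$$

The set $\bar S$ is at distance at least $e^{-k-1}/2$ from $A_0$. It splits into boundedly many pieces, each contained in $M$ consecutive grid points. Apply (12), and then Proposition 4.2 with $s=2k$ to each piece. The result is the bound $C\Pi_\kappa(e^{t-k})$.

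For the last term of (15), repeat the argument with $k=0$. Replace $S_k$ by a separate copy of $G$ carrying the fields $-X$ and $-\xi$. The analogue of (16) holds because $\mu(s)\ge2\kappa s$. The covariances between the two copies are at most $O(1)$. This term is therefore at most $C\Pi_\kappa(e^t)$.

The bounds decrease geometrically as $k$ decreases, so (15) is at most $C\Pi_\kappa(u)$. $\square$

**Proof of Theorem 4.4.** *A more informative experiment.* The Fourier transform of $|y|^H\operatorname{sgn}y$ is $-2\mathrm i\,\Gamma(1+H)\cos(\pi H/2)\,|\omega|^{-1-H}\operatorname{sgn}\omega$. Hence, for $|\omega|\ge1$,
$$|\hat\Phi(\omega)|=KA_H|\omega|^{-1-\alpha}+O(|\omega|^{-2-\alpha}),\qquad\hat\Phi'(\omega)=O(|\omega|^{-2-\alpha}).$$

Let $\Phi^{\le}$ be the part of $\Phi$ with frequencies $|\omega|\le e^t$, and let $\Phi^>=\Phi-\Phi^\le$. Then
$$|\Phi^>(y)|\le Ce^{-\alpha t}\min\{1,\ e^{-t}/|y|\}.$$
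The second bound follows by integration by parts. The first is immediate for $\alpha>0$. For $\alpha=0$ it holds because $\Phi$ has bounded variation. It follows that, for $x\in G_0$,
$$\sum_{i\in\mathbb Z}\Phi^>(i/n-x)^2\le Cne^{-(1+2\alpha)t}\le C.\tag{17}$$

Set
$$g_x(\omega)=\frac{\hat\Phi(\omega)e^{-\mathrm i\omega x}|\omega|^{1/2+\alpha}}{\sigma\sqrt{2\pi}}\,\mathbf 1\{|\omega|\le e^t\}.$$
Replacing $W(d\omega)$ by $W(d\omega)+g_x(\omega)d\omega$ in (1) adds $\Phi^\le(\cdot-x)-P_x$ to $B$, where $P_x$ is a polynomial of degree at most $N$. This defines $P_x$ and $f_x$.

Consider the experiment in which we observe
$$W(d\omega)+g_\theta(\omega)\,d\omega\qquad\text{and}\qquad\mathcal E_i+\Phi^>(i/n-\theta),\quad i\in\mathbb Z.$$
The data $Y_1,\dots,Y_n$ for $f_\theta$ are a function of these observations, and the function does not involve $\theta$. So it is enough to prove the bounds in this experiment.

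It is a Gaussian shift experiment. Let $\kappa X(x)$ now denote the inner product of the observation with the shift corresponding to $x$. The squared norm of that shift does not depend on $x\in G_0$. Hence the posterior distribution is $\nu_0(A)=Z(A)/Z(G_0)$.

We have $|g_x(\omega)|^2=\kappa^2/|\omega|+O(\omega^{-2})$ for $1\le|\omega|\le e^t$, and $g_x$ is bounded for $|\omega|\le1$. For $k<t$, put $\xi_k(x)=\kappa^{-1}\int_{|\omega|\le e^k}\overline{g_x}\,dW$. By (5) and (17), given $\theta$, the field $X$ is an exact cusp field of strength $\kappa$ at $\theta$ on $G_0$.

For every $\varepsilon>0$,
$$\mathbb P(|\hat\theta-\theta|\le\rho)\le\varepsilon+\mathbb P\big(\nu_0\{x:|x-\theta|\le2\rho\}>\varepsilon\big).\tag{18}$$
Indeed, if $|\hat\theta-\theta|\le\rho$ and the event on the right fails, then $\theta$ lies in the ball of radius $\rho$ around $\hat\theta$, and this ball has posterior mass at most $\varepsilon$. Conditioning on the data shows that this has probability at most $\varepsilon$.

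(i) Take $\rho=r_n^u$, $\varepsilon=1/t$ and $s=\lfloor\log(1/(2\rho))\rfloor$. With probability tending to one, $\theta$ is at distance at least $1/t$ from $a$ and $b$. For such $\theta$, Proposition 4.1(i), (ii) shows that, with probability $1-O(1/t)$,
$$\nu_0(U_s)\le t^5\exp\Big(\max_{k\ge s}V_k-\max_{\log t\le k<s}V_k\Big).$$
By Proposition 4.1(iv), the probability that the right side exceeds $1/t$ tends to $\mathbb P(\tau_\lambda>u)$. Now apply (18).

(ii) Let $M$ be the smallest power of $2$ with $M\ge\max(M_0,2u)$. Cut $G_0$ into consecutive triples of blocks of $M$ points, discarding a remainder. If $u\le c/r_n$ with $c$ small, there are at least $c|G_0|/M$ triples.

The outer blocks $A$, $A'$ of a triple are more than $2ur_n$ apart. Thus $\hat\theta$ is farther than $ur_n$ from all points of at least one of them. Under the law with no shift, the likelihood ratio of $x$ is $\Lambda(x)$. Taking expectations under that law,
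$$\mathbb P(|\hat\theta-\theta|>ur_n)\ge\frac1{|G_0|}\sum_{\text{triples}}\mathbb E\min\{\Lambda(A),\Lambda(A')\}.$$
Proposition 4.2 applies with $s=2\log(1/(M\delta))$. The right side is therefore at least $c\Pi_\kappa(M)\ge c'\Pi_\kappa(u)$.

(iii) Up to a bounded factor, $Z(G_0)$ is the likelihood ratio of the mixture with respect to the law with no shift. Hence $\mathbb P(Z(G_0)<\varepsilon)\le C\varepsilon$. By Proposition 4.1(iii), $Z\{x:|x-\theta|\le2\rho_n\}\to0$ in probability. So (18) gives $\limsup_n\mathbb P(|\hat\theta-\theta|\le\rho_n)\le C\varepsilon$ for every $\varepsilon>0$. $\square$
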